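\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\op}{\overline{p}}
\newcommand{\ou}{\overline{u}}
\newcommand{\ov}{\overline{\mathbf{v}}}
\newcommand{\oU}{\overline{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf A short proof of local exact controllability\\ to trajectories for a chemotaxis system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tao and Zhang on the Hopf-Cole transform of a Keller-Segel model with logarithmic sensitivity. The system is posed in dimension at most three, with Dirichlet data $(\op,0)$, $\op>0$, and only the chemical equation is controlled. We show that any bounded trajectory whose initial density is at least $\op$ can be reached exactly from all initial data that are uniformly close to its own. The control is smooth and compactly supported, and the density stays positive. No new Carleman estimate is needed. A fictitious source of total integral zero is added to the density equation and then removed by explicit formulas. The observability inequality that produces this source follows from the classical one, applied to the adjoint state and then to a periodic function of it.
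\end{abstract}

\noindent{\bf Key Words.} Exact controllability, chemotaxis, fictitious control, observability inequality

\noindent{\bf Mathematics Subject Classification (2020).} 35K55, 93B05, 93B07

\section{Introduction and the main results}

At the onset of tumor angiogenesis, endothelial cells migrate toward a growth factor and consume it. A model of this process for the cell density $\varrho$ and the concentration $S$ is (see \cite{LSN})
$$\varrho_t=\Delta\varrho-\chi\nabla\cdot(\varrho\nabla\ln S),\qquad S_t=\Delta S-\varrho S .$$
The Hopf-Cole transformation takes a multiple $\bv$ of $-\nabla\ln S$ as a new unknown and so removes the singularity at $S=0$. We consider the controlled form of the transformed system, in the normalization of Tao and Zhang \cite{TZ}.

Let $\Om\subset\R^n$, $1\le n\le3$, be a bounded domain with smooth boundary $\Gamma$, and let $\omega\subset\Om$ be open and nonempty. Fix $T>0$ and $\op>0$, and put $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The system is
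\begin{equation}\label{sys}
\left\{\begin{array}{ll}
u_t-\Delta u=\nabla\cdot(u\bv)&\text{in }Q,\\
\bv_t-\Delta\bv=\nabla(u-|\bv|^2)+\chi_\omega\bh&\text{in }Q,\\
u=\op,\quad\bv=0&\text{on }\Sigma,\\
(u,\bv)(\cdot,0)=(u_0,\bv_0)&\text{in }\Om,
\end{array}\right.
\end{equation}
where the control $\bh$ takes values in $\R^n$.

For the Keller-Segel system with linear sensitivity, local controllability was obtained in \cite{GZ} with a control on the density, and in \cite{CG}, near constant states, with a control on the chemical. Global boundary controllability of a chemotaxis-fluid system is studied in \cite{TY}. For (\ref{sys}), the only proof of controllability known to us is that of \cite{TZ}.

We use the same symbol for spaces of scalar and of vector functions, and write
$$X=L^2(0,T;H^1_0(\Om))\cap H^1(0,T;H^{-1}(\Om))\subset C([0,T];L^2(\Om)).$$
A \emph{solution} of (\ref{sys}) is a weak solution with $(u-\op,\bv)\in X\cap L^\infty(Q)$. There is at most one (see Section 2). A \emph{trajectory} is a solution $(\ou,\ov)$ with $\bh=0$, and its initial value is denoted by $(\ou_0,\ov_0)$.

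The following is the main theorem of \cite{TZ}.

\begin{theorem}\label{main}
Fix $r>n+2$. There exist $\varepsilon\in(0,1)$, depending only on $\Om$ and $\op$, and $\delta>0$, depending only on $n,\omega,\Om,T$ and the fixed parameters $\op,r$, with the following property. Let $(\ou_0,\ov_0)\in H^4(\Om)\times H^4(\Om)$ satisfy
$$\|\ou_0-\op\|_{H^3(\Om)}^2+\|\ov_0\|_{H^3(\Om)}^2\le\varepsilon,\qquad\ou_0\ge\op,\qquad\ov_0\ge0.$$
Then the corresponding trajectory $(\ou,\ov)$ exists on $[0,T]$. Moreover, for all $u_0,\bv_0\in W^{2-\frac2r,r}(\Om)$ with $u_0\ge0$ and
$$\|u_0-\ou_0\|_{W^{2-\frac2r,r}(\Om)}+\|\bv_0-\ov_0\|_{W^{2-\frac2r,r}(\Om)}\le\delta,$$
there is $\bh\in L^r(Q)$, supported in $\omega\times[0,T]$, for which (\ref{sys}) has a solution with
$$u\ge0\ \text{ in }Q,\qquad(u,\bv)(\cdot,T)=(\ou,\ov)(\cdot,T)\ \text{ in }\Om.$$
\end{theorem}

We deduce it from the next result, in which the trajectory need not be small.

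\begin{theorem}\label{gen}
For each $R>0$ there is $\delta_R>0$, depending only on $n,\omega,\Om,T,\op$ and $R$, with the following property. Let $(\ou,\ov)$ be a trajectory with $\|(\ou-\op,\ov)\|_{L^\infty(Q)}\le R$ and $\ou_0\ge\op$, and let
$$\|(u_0-\ou_0,\bv_0-\ov_0)\|_{L^\infty(\Om)}\le\delta_R.$$
Then there is $\bh\in C_c^\infty(\omega\times(0,T))$ for which (\ref{sys}) has a solution with
$$\inf_Qu>0,\qquad(u,\bv)(\cdot,T)=(\ou,\ov)(\cdot,T)\ \text{ in }\Om.$$
\end{theorem}

\begin{remark}
In \cite{TZ}, too, $\delta$ depends on the fixed parameters $\op$ and $r$, and $\varepsilon$ is taken small in order to construct the trajectory. The trajectories constructed there stay in the unit ball of $H^3(\Om)$ about $(\op,0)$. Theorem \ref{gen} therefore covers all of them with a single $R$, whatever the threshold for $\varepsilon$. For data compatible with the boundary conditions, our solutions are strong solutions, as in \cite{TZ}; see Remark \ref{strong}.
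\end{remark}

The proof in \cite{TZ} has three main parts: energy estimates up to order four for the trajectory, a new Carleman estimate for the coupled adjoint system, and a weighted iteration that raises the integrability of the controls. The Carleman estimate follows Guerrero \cite{G}: the adjoint equation is differentiated, and the resulting boundary terms have to be absorbed. Duprez and Lissy \cite{DL} develop the same method for the Fokker-Planck equation with a smooth drift, and they recover the control by dividing a flux by the density, as we shall. These are the works closest to ours.

Our proof replaces the three parts by two observations.

The first is that the density equation is a conservation law with drift $\bv$, and that inside $\omega$ we may prescribe $\bv$ freely and read off $\bh$ afterwards. As long as $u>0$, a small source $g$ in the density equation, supported in a small cube in $\omega$, can then be removed by changing $(u,\bv)$ inside $\omega$. The only condition is the scalar one $\int_Qg=0$. We do this after the nonlinear problem has been solved, so the linear theory is needed only for bounded coefficients and bounded controls.

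The second concerns this scalar condition. By duality, it means that the first component $\varphi$ of the adjoint state is observed only up to an unknown constant $c$. The classical observability inequality does not apply to $\varphi-c$, which does not vanish on $\Gamma$. It does apply to
$$e^{2\pi i\varphi/c}-1.$$
This function vanishes on $\Gamma$, is small where $\varphi$ is close to $c$, and has a gradient of modulus $2\pi|\nabla\varphi|/|c|$. We are not aware of an earlier use of this substitution in observability.

The other ideas are known. Adding a fictitious control and then eliminating it is the method of \cite{GP,CL}, and it is carried out on a nonlinear system in \cite{ACO}. Regular controls are obtained by cutting off the state in \cite{BGP,GP}. Observation in $L^1$, bounded controls and Kakutani's theorem are combined in \cite{FZ,DFGZ}. Linear constraints on the control are treated in \cite{N,E} by means of unique continuation properties. From control theory we quote only the Carleman estimate of Fursikov and Imanuvilov for the scalar heat equation. No result of \cite{TZ} is used.

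Section 2 gives the existence of the trajectory and a lower bound for its density. Section 3 solves the linear control problem under the constraint $\int_Qg=0$. Theorems \ref{main} and \ref{gen} are proved in Section 4.

\section{Global existence and positivity of the trajectory}

Let $\mathbf{e}_1,\dots,\mathbf{e}_n$ be the standard basis of $\R^n$. For $U=(w,\bv)\in\R^{n+1}$, set
$$F_j(U)=\big((\op+w)v_j,\ (w-|\bv|^2)\mathbf{e}_j\big),\qquad j=1,\dots,n.$$
With $U=(u-\op,\bv)$ and $G=(0,\chi_\omega\bh)$, system (\ref{sys}) becomes
\begin{equation}\label{cons}
U_t-\Delta U=\sum_j\partial_jF_j(U)+G\ \text{ in }Q,\qquad U=0\ \text{ on }\Sigma,\qquad U(0)=U_0.
\end{equation}
Each $F_j$ is a polynomial of degree two, so
\begin{equation}\label{quad}
F_j(U+Y)-F_j(U)=F_j'(U+Y/2)\,Y,\qquad F_j(0)=0.
\end{equation}

\begin{theorem}\label{exist}
There is $\varepsilon_0>0$, depending only on $\Om$ and $\op$, such that if $\|\oU_0\|_{L^\infty(\Om)}\le\varepsilon_0$, then (\ref{cons}) with $G=0$ and initial value $\oU_0$ has a solution $\oU$ with $\|\oU\|_{L^\infty(Q)}\le1$.
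\end{theorem}

We use two classical facts about the Dirichlet heat equation. Write $\|\cdot\|_p$ for the norm of $L^p(\Om)$, and let
$$V^p=L^p(0,T;W^{2,p}(\Om)\cap W_0^{1,p}(\Om))\cap W^{1,p}(0,T;L^p(\Om)).$$

\medskip\noindent{\bf (H1)} If $y\in X$ solves $y_t-\Delta y=f_0+\sum_j\partial_jf_j$, and $y(0),f_0,\dots,f_n$ are bounded, then
$$\|y(t)\|_\infty\le\|y(0)\|_\infty+\int_0^t\gamma(t-\tau)\sum_{j=0}^n\|f_j(\tau)\|_4\,d\tau,\qquad\gamma(t)=Ct^{-\frac12-\frac n8}e^{-\nu t},$$
where $C,\nu>0$ depend only on $\Om$. This is Duhamel's formula, combined with the Gaussian bounds for the heat kernel and its gradient \cite[Ch.~IV, \S16]{LSU} and the exponential decay of the semigroup. Since $n\le3$, we have $\gamma\in L^1(0,\infty)$.

\medskip\noindent{\bf (H2)} Let $2\le p<\infty$. If $y\in X$, $y_t-\Delta y\in L^p(Q)$ and $y(0)\in W^{2-\frac2p,p}(\Om)\cap H_0^1(\Om)$, then $y\in V^p$, and its norm is bounded by a constant times the norms of these data. Moreover,
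$$\|\nabla y\|_{L^q(Q)}\le C\|y\|_{V^p}\qquad\text{for }(p,q)=(2,3),\ (3,6),\ (6,\infty).$$
If $p>n+2$, then $y$ and $\nabla y$ are H\"older continuous on $\overline Q$. See \cite[Ch.~IV, Theorem 9.1 and Ch.~II, Lemma 3.3]{LSU}, and note that $\frac1p-\frac1q=\frac16<\frac1{n+2}$ for the three pairs above.

\medskip
Both fixed point arguments in this paper rest on the linear system
\begin{equation}\label{lin}
Y_t-\Delta Y=\sum_j\partial_j(A_jY)+G\ \text{ in }Q,\qquad Y=0\ \text{ on }\Sigma,\qquad Y(0)=Y_0,
\end{equation}
where the $A_j$ are measurable $(n+1)\times(n+1)$ matrices with $|A_j|\le M$ in $Q$.

\begin{lemma}\label{wp}
For bounded $Y_0$ and $G$, system (\ref{lin}) has a unique solution $Y\in X$, and
\begin{align}
\|Y\|_X+\|Y\|_{L^\infty(Q)}&\le C(\Om,M,T)\big(\|Y_0\|_\infty+\|G\|_{L^\infty(Q)}\big),\label{wp1}\\
\|Y\|_{L^\infty(Q)}&\le C(\Om,M)\big(\|Y_0\|_\infty+\|G\|_{L^\infty(Q)}+\sup_t\|Y(t)\|_2\big).\label{wp2}
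\end{align}
If $Y_0$ is fixed, $|A_j^k|\le M$, $A_j^k\to A_j$ in $L^2(Q)$ and $G^k\rightharpoonup G$ weakly-$*$ in $L^\infty(Q)$, then the corresponding solutions $Y^k$ tend to $Y$ weakly in $X$ and strongly in $L^2(Q)$.
\end{lemma}

\pf{Proof.} Existence, uniqueness and the bound in $X$ follow from the energy method. By (H1), Duhamel's formula for (\ref{lin}) defines a contraction on bounded functions over any time interval shorter than some $\tau(\Om,M)>0$. Its fixed point is the weak solution, so $Y$ is bounded. Now (H1), the inequality $\|Y\|_4\le\|Y\|_2^{1/2}\|Y\|_\infty^{1/2}$ and Young's inequality give (\ref{wp2}), and hence (\ref{wp1}).

The sequence $Y^k$ is bounded in $X\cap L^\infty(Q)$, and $X$ embeds compactly in $L^2(Q)$ by the Aubin-Lions lemma. We may thus pass to the limit in (\ref{lin}) along subsequences, and uniqueness identifies the limit. \epf

By (\ref{quad}), the difference of two solutions of (\ref{cons}) with the same data solves (\ref{lin}) with zero data. Solutions of (\ref{cons}) are therefore unique.

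\pf{Proof of Theorem \ref{exist}.} Let $\|Z\|_{L^\infty(Q)}\le\kappa\le1$, and let $Y=(y,\bz)$ solve (\ref{lin}) with $A_j=F_j'(Z/2)$, $G=0$ and $Y_0=\oU_0$. Test the system with $(y,\op\bz)$. The terms coming from $F_j'(0)$ add up to $\op\int_\Om(y\nabla\cdot\bz+\bz\cdot\nabla y)\,dx=0$, and $|A_j-F_j'(0)|\le C\kappa$. Hence
$$\frac12\frac d{dt}\int_\Om(y^2+\op|\bz|^2)\,dx+\int_\Om(|\nabla y|^2+\op|\nabla\bz|^2)\,dx\le C\kappa\|Y\|_2\|\nabla Y\|_2.$$
By Poincar\'e's inequality, we can fix $\kappa=\kappa(\Om,\op)$ so small that the first integral is nonincreasing in $t$. Then (\ref{wp2}) gives $\|Y\|_{L^\infty(Q)}\le C(\Om,\op)\varepsilon_0$, which is at most $\kappa$ if $\varepsilon_0$ is small.

By Lemma \ref{wp}, the map $Z\mapsto Y$ is continuous in $L^2(Q)$ and sends $\{\|Z\|_{L^\infty(Q)}\le\kappa\}$ into a relatively compact subset of itself. Schauder's theorem gives a fixed point, which solves (\ref{cons}) by (\ref{quad}). \epf

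The next two lemmas do not require smallness.

\begin{lemma}\label{pos}
Let $(\ou,\ov)$ be a trajectory with $|\ov|\le R$ and $\ou_0\ge\op$. Then
$$\ou\ge m:=\op\,e^{-C(\Om)(R+R^2)}\quad\text{in }Q.$$
\end{lemma}

\pf{Proof.} Let $q\in V^2$ solve $q_t-\Delta q=\frac14|\ov|^2-\nabla\cdot\ov$ with $q(0)=0$. By (H1), $|q|\le C(\Om)(R+R^2)$. The function $\underline u=\op e^{-q}$ equals $\op$ on $\Sigma$ and at $t=0$, and
$$\underline u_t-\Delta\underline u-\nabla\cdot(\underline u\,\ov)=-\underline u\,\big|\nabla q-\tfrac12\ov\big|^2\le0.$$
Subtract the equation for $\ou$ and test with $d=(\underline u-\ou)^+$. This gives
$$\tfrac12\tfrac d{dt}\|d\|_2^2+\|\nabla d\|_2^2\le R\|d\|_2\|\nabla d\|_2,\qquad d(0)=0.$$
By Gronwall's inequality $d=0$, that is, $\ou\ge\underline u$. \epf

\begin{remark}
Lemma \ref{pos} takes the place of the bound $\ou\ge\op$ stated in \cite[Corollary 2.2]{TZ}, which does not hold in general. Indeed, if $\ou_0=\op$ and $\ov_0\ge0$ is small, smooth, compactly supported and has $\nabla\cdot\ov_0\not\equiv0$, then $\ou_t(\cdot,0)=\op\,\nabla\cdot\ov_0$ is negative somewhere.
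\end{remark}

\begin{lemma}\label{smooth}
A solution $U$ of (\ref{cons}) is of class $C^\infty$ in every open set $O\subset Q$ in which $G=0$.
\end{lemma}

\pf{Proof.} Since $U$ is bounded, $|U_t-\Delta U|\le C|\nabla U|$ in $O$. Apply (H2) to $\zeta U$, for arbitrary $\zeta\in C_c^\infty(O)$, with $p=2,3,6$ in turn. This shows that $U$ and $\nabla U$ are locally H\"older continuous in $O$. Repeated use of the interior Schauder estimates finishes the proof. \epf

\section{Null controllability of the linearized system}

Fix open cubes $B_0\Subset B\Subset\omega$ with sides parallel to the axes, and put
$$D_0=B_0\times(T/4,3T/4),\qquad D=B\times(0,T).$$
We call $G\in L^\infty(Q;\R^{n+1})$ \emph{admissible} if it vanishes outside $D_0$ and its first component $g$ satisfies
\begin{equation}\label{mass}
\int_Qg\,dxdt=0.
\end{equation}

\begin{theorem}\label{null}
There is $C_0=C_0(\Om,\omega,T,M)$ such that, whenever $|A_j|\le M$ and $Y_0\in L^\infty(\Om)$, there is an admissible $G$ with $\|G\|_{L^\infty(Q)}\le C_0\|Y_0\|_\infty$ for which the solution of (\ref{lin}) satisfies $Y(T)=0$.
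\end{theorem}

The adjoint system of (\ref{lin}) is
\begin{equation}\label{adj}
\Phi_t+\Delta\Phi=\sum_jA_j^{\top}\partial_j\Phi\ \text{ in }Q,\qquad\Phi=0\ \text{ on }\Sigma,\qquad\Phi(T)=\Phi_T.
\end{equation}
For $\Phi_T\in H_0^1(\Om)$ it has a unique solution $\Phi\in V^2\subset C([0,T];H_0^1(\Om))$. All we need to know about this solution is that
\begin{equation}\label{ineq}
|\Phi_t+\Delta\Phi|\le L|\nabla\Phi|
\end{equation}
almost everywhere, with $L=\sqrt n\,M$. Here $|\Phi|$ and $|\nabla\Phi|$ are Euclidean norms, taken over all components.

\begin{theorem}\label{obs}
Let $\Phi=(\varphi,\bm\psi)\in V^2$, with values in $\R\times\R^n$, satisfy (\ref{ineq}) in $Q$. Then, for every $c\in\R$,
$$\|\nabla\Phi\|_{L^\infty(\Om\times(0,T/4))}\le C\,\|(\varphi-c,\bm\psi)\|_{L^1(D_0)},$$
where $C$ depends only on $\Om,B_0,T$ and $L$.
\end{theorem}

We start from the Carleman estimate of \cite{FI}; see also \cite[Lemma 1.3]{FG}. The parameter usually called $\lambda$ has been fixed.

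\begin{lemma}\label{carl}
Let $B_1\Subset\Om$ be open and nonempty, and let $I=(a_1,b_1)$. There are a positive function $\phi\in C(\overline\Om)$ and constants $s_0,C>0$ such that, with $\xi=\frac1{(t-a_1)(b_1-t)}$ and $\theta=e^{-s\phi\xi}$,
$$s\int_{\Om\times I}\theta^2\xi|\nabla q|^2\,dxdt\le C\int_{\Om\times I}\theta^2|q_t+\Delta q|^2\,dxdt+Cs^3\int_{B_1\times I}\theta^2\xi^3q^2\,dxdt$$
for all $s\ge s_0$ and all $q\in L^2(I;H^2(\Om)\cap H_0^1(\Om))\cap H^1(I;L^2(\Om))$.
\end{lemma}

The next lemma is the usual observability inequality, in the norms we need.

\begin{lemma}\label{class}
Let $0<a<b$. Let $\Phi\in L^2(0,b;H^2(\Om)\cap H_0^1(\Om))\cap H^1(0,b;L^2(\Om))$, with values in $\R^N$, satisfy (\ref{ineq}) in $\Om\times(0,b)$. Then
$$\|\nabla\Phi\|_{L^\infty(\Om\times(0,a))}\le C\|\Phi\|_{L^1(B_0\times(a,b))},\qquad C=C(\Om,B_0,a,b,L,N).$$
\end{lemma}

\pf{Proof.} Fix a cube $B_1\Subset B_0$ and intervals $(a_2,b_2)\Subset I\Subset(a,b)$.

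\pf{Step 1.} Sum Lemma \ref{carl} over the components of $\Phi$, and fix $s$ so large that the term $CL^2\theta^2|\nabla\Phi|^2$ is absorbed on the left. This bounds $\nabla\Phi$ in $L^2(\Om\times(a_2,b_2))$ by $C\|\Phi\|_{L^2(B_1\times I)}$. Also,
$$\frac12\frac d{dt}\|\nabla\Phi\|_2^2=\|\Delta\Phi\|_2^2-\int_\Om(\Phi_t+\Delta\Phi)\cdot\Delta\Phi\,dx\ge-\frac{L^2}4\|\nabla\Phi\|_2^2,$$
so the bound extends to earlier times:
\begin{equation}\label{s1}
\|\nabla\Phi\|_{L^2(\Om\times(0,b_2))}\le C\|\Phi\|_{L^2(B_1\times I)}.
\end{equation}

\pf{Step 2.} Let $0<\tau'<\tau\le b$, and let $\eta(t)$ be smooth, equal to $1$ on $[0,\tau']$ and to $0$ near $\tau$. By (\ref{ineq}) and Poincar\'e's inequality, the norm of $(\partial_t+\Delta)(\eta\Phi)$ in $L^p(\Om\times(0,\tau))$ is at most a constant times that of $\nabla\Phi$. For each of the three pairs $(p,q)$, (H2) with time reversed gives
$$\|\nabla\Phi\|_{L^q(\Om\times(0,\tau'))}\le C\|\nabla\Phi\|_{L^p(\Om\times(0,\tau))}.$$
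Using the three pairs in turn, we get
\begin{equation}\label{s2}
\|\nabla\Phi\|_{L^\infty(\Om\times(0,a))}\le C\|\nabla\Phi\|_{L^2(\Om\times(0,b_2))}.
\end{equation}

\pf{Step 3.} Let $O=B_0\times(a,b)$, and take $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1\times I$. Multiply $\Phi_t+\Delta\Phi$ by $\zeta^8\Phi$ and integrate by parts. By (\ref{ineq}) and Young's inequality,
$$\sup_t\|\zeta^4\Phi\|_2+\|\nabla(\zeta^4\Phi)\|_{L^2(O)}\le C\|\zeta^3\Phi\|_{L^2(O)}.$$
The left side controls the norm of $\zeta^4\Phi$ in $L^{2(n+2)/n}(O)$, and hence in $L^3(O)$. By H\"older's inequality,
$$\|\zeta^3\Phi\|_{L^2(O)}^2\le\|\zeta^4\Phi\|_{L^3(O)}^{3/2}\|\Phi\|_{L^1(O)}^{1/2}\le C\|\zeta^3\Phi\|_{L^2(O)}^{3/2}\|\Phi\|_{L^1(O)}^{1/2}.$$
Thus $\|\Phi\|_{L^2(B_1\times I)}\le C\|\Phi\|_{L^1(O)}$. Together with (\ref{s1}) and (\ref{s2}), this proves the lemma. \epf

\pf{Proof of Theorem \ref{obs}.} Let $E=\|(\varphi-c,\bm\psi)\|_{L^1(D_0)}$. Lemma \ref{class} with $(a,b)=(T/2,3T/4)$ gives
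\begin{equation}\label{first}
\|\nabla\Phi\|_{L^\infty(\Om\times(0,T/2))}\le C(E+|c|).
\end{equation}
If $|c|\le E$, we are done. Otherwise we multiply $\Phi$ and $c$ by $2\pi/c$, and so assume that $c=2\pi$ and $E<2\pi$. Then (\ref{first}) says that $|\nabla\Phi|\le C_1$ in $\Om\times(0,T/2)$, where $C_1$ depends only on $\Om,B_0,T,L$. On this cylinder define
$$\Psi=(e^{i\varphi}-1,\ \bm\psi),$$
with values in $\mathbb{C}\times\R^n=\R^{n+2}$. It vanishes on the lateral boundary and, since $\nabla\varphi$ is bounded, it has the regularity required in Lemma \ref{class}. We have
$$|\nabla\Psi|=|\nabla\Phi|,\qquad|\Psi|\le|(\varphi-2\pi,\bm\psi)|.$$
Moreover, $(\partial_t+\Delta)e^{i\varphi}=e^{i\varphi}\big(i(\varphi_t+\Delta\varphi)-|\nabla\varphi|^2\big)$, so that
$$|\Psi_t+\Delta\Psi|\le|\Phi_t+\Delta\Phi|+|\nabla\varphi|^2\le(L+C_1)|\nabla\Psi|.$$
Lemma \ref{class}, applied to $\Psi$ with $(a,b)=(T/4,T/2)$, now gives
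$$\|\nabla\Phi\|_{L^\infty(\Om\times(0,T/4))}=\|\nabla\Psi\|_{L^\infty(\Om\times(0,T/4))}\le C\|\Psi\|_{L^1(D_0)}\le CE.$$
This is the required estimate. \epf

\pf{Proof of Theorem \ref{null}.} Let $\Phi=(\varphi,\bm\psi)$ range over the solutions of (\ref{adj}) with $\Phi_T\in H_0^1(\Om)$, and let $c$ range over $\R$. The restrictions $(\varphi-c,\bm\psi)|_{D_0}$ form a linear subspace of $L^1(D_0)$. By Theorem \ref{obs} and Poincar\'e's inequality,
$$(\varphi-c,\bm\psi)|_{D_0}\longmapsto-\int_\Om Y_0\cdot\Phi(0)\,dx$$
is a well defined linear form on this subspace, of norm at most $C_0\|Y_0\|_\infty$. The Hahn-Banach theorem gives $G\in L^\infty(D_0)$, with the same bound, such that
$$\int_{D_0}G\cdot\Phi\,dxdt-c\int_{D_0}g\,dxdt=-\int_\Om Y_0\cdot\Phi(0)\,dx$$
for all $\Phi$ and $c$. Extend $G$ by zero. Taking $\Phi=0$ and $c=1$ gives (\ref{mass}). Taking $c=0$ and testing (\ref{lin}) with $\Phi$ gives
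$$\int_\Om Y(T)\cdot\Phi_T\,dx=\int_\Om Y_0\cdot\Phi(0)\,dx+\int_QG\cdot\Phi\,dxdt=0$$
for all $\Phi_T\in H_0^1(\Om)$. Hence $Y(T)=0$. \epf

\section{Proof of the main results}

\noindent{\bf Proof of Theorem \ref{gen}.} Put $\oU=(\ou-\op,\ov)$, $Y_0=(u_0-\ou_0,\bv_0-\ov_0)$ and $\rho=\|Y_0\|_\infty$. All constants in this proof depend only on $n,\omega,\Om,T,\op$ and $R$.

\pf{Step 1. The nonlinear system with a fictitious control.} Choose $M$ with $|F_j'(U)|\le M$ for $|U|\le R+1$. Let $C_0$ be given by Theorem \ref{null}. By (\ref{wp1}), there is $C_*$ such that every solution of (\ref{lin}) with $|A_j|\le M$ and $\|G\|_{L^\infty(Q)}\le C_0\rho$ lies in
$$K=\{Z\in X:\ \|Z\|_X+\|Z\|_{L^\infty(Q)}\le C_*\rho\}.$$
This is a convex compact subset of $L^2(Q)$. Assume that $C_*\rho\le1$.

For $Z\in K$, take $A_j=F_j'(\oU+Z/2)$. Let $\Lambda(Z)$ be the set of those solutions $Y$ of (\ref{lin}) which satisfy $Y(T)=0$ and correspond to an admissible $G$ with $\|G\|_{L^\infty(Q)}\le C_0\rho$. This is a convex subset of $K$, and it is nonempty by Theorem \ref{null}. The controls just described form a weakly-$*$ sequentially compact set, and the condition $Y(T)=0$ is preserved under weak convergence in $X$. By Lemma \ref{wp}, the graph of $\Lambda$ is therefore closed in $K\times K$.

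Kakutani's theorem \cite{Gl} gives $Y=(y,\bz)\in\Lambda(Y)$. By (\ref{quad}), the function
$$\widehat U=(\widehat u-\op,\widehat\bv):=\oU+Y$$
solves (\ref{cons}) with initial value $(u_0-\op,\bv_0)$ and an admissible $G$, and
\begin{equation}\label{small}
\widehat U(T)=\oU(T),\qquad\|y\|_{L^\infty(Q)}+\|g\|_{L^\infty(Q)}\le C\rho.
\end{equation}
It remains to remove $g$. We do so by changing $\widehat U$ on a compact subset of $D$, which does not affect its initial, boundary or final values.

\pf{Step 2. Cutting off.} Take $\sigma\in C_c^\infty(D)$ with $0\le\sigma\le1$ and $\sigma=1$ near $\overline{D_0}$. Set
$$(\widetilde u,\widetilde\bv)=(1-\sigma)(\widehat u,\widehat\bv)+\sigma(\ou,\ov),\qquad f=\widetilde u_t-\Delta\widetilde u-\nabla\cdot(\widetilde u\widetilde\bv).$$
By Lemma \ref{smooth}, $\oU$ is smooth in $Q$ and $\widehat U$ is smooth in $Q\setminus\overline{D_0}$. Hence $(\widetilde u,\widetilde\bv)$ is smooth in $Q$, and $f\in C_c^\infty(D)$. Since $\widetilde u=\widehat u-\sigma y$, the equation for $\widehat u$ gives
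$$f=g-(\sigma y)_t+\Delta(\sigma y)-\nabla\cdot(\widetilde u\widetilde\bv-\widehat u\widehat\bv)$$
in the sense of distributions. The last two terms are spatial derivatives of functions supported in $\supp\sigma$, so they disappear on integration over $\Om$. Thus
$$\mu(t):=\int_0^t\!\!\int_\Om f\,dxd\tau=\int_0^t\!\!\int_\Om g\,dxd\tau-\int_\Om(\sigma y)(x,t)\,dx.$$
By (\ref{mass}) and (\ref{small}), it follows that $\mu\in C_c^\infty(0,T)$ and $|\mu|\le C\rho$.

\pf{Step 3. Removing the source.} Fix $\beta(x)=\beta_1(x_1)\cdots\beta_n(x_n)\in C_c^\infty(B)$ with $\int_\R\beta_j=1$ for each $j$. Define
$$f_0=f,\qquad f_j=\beta_j(x_j)\int_\R f_{j-1}\,dx_j,\qquad J_j=\int_{-\infty}^{x_j}(f_{j-1}-f_j)\,dx_j\qquad(1\le j\le n).$$
Each $f_{j-1}-f_j$ belongs to $C_c^\infty(D)$ and has integral zero in $x_j$. Since $D$ is a box, $\bJ=(J_1,\dots,J_n)\in C_c^\infty(D)$. Since $f_n=\mu'\beta$, we have
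\begin{equation}\label{div}
\nabla\cdot\bJ=f-\mu'\beta.
\end{equation}
Now put
\begin{equation}\label{new}
u=\widetilde u-\mu\beta,\qquad\bv=\frac{\widetilde u\widetilde\bv+\mu\nabla\beta+\bJ}{u}.
\end{equation}
By Lemma \ref{pos} and (\ref{small}),
$$u=\ou+(1-\sigma)y-\mu\beta\ge m-C\rho.$$
Choose $\delta_R>0$ with $C_*\delta_R\le1$ and $C\delta_R\le m/2$. For $\rho\le\delta_R$ we then have $u\ge m/2$ in $Q$. So $(u,\bv)$ is well defined and smooth in $Q$, and it agrees with $(\widehat u,\widehat\bv)$ outside a compact subset of $D$. In particular $(u-\op,\bv)\in X\cap L^\infty(Q)$. By (\ref{new}) and (\ref{div}),
$$u_t-\Delta u-\nabla\cdot(u\bv)=f-\mu'\beta+\mu\Delta\beta-\nabla\cdot(\mu\nabla\beta+\bJ)=0.$$
Finally, define
$$\bh=\bv_t-\Delta\bv-\nabla(u-|\bv|^2).$$
This function is smooth in $Q$. Outside a compact subset of $D$ we have both $(u,\bv)=(\widehat u,\widehat\bv)$ and $G=0$, so $\bh$ vanishes there. Hence $\bh\in C_c^\infty(\omega\times(0,T))$, the pair $(u,\bv)$ solves (\ref{sys}), and $(u,\bv)(\cdot,T)=(\ou,\ov)(\cdot,T)$ by (\ref{small}). \epf

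\pf{Proof of Theorem \ref{main}.} Both $H^3(\Om)$ and $W^{2-\frac2r,r}(\Om)$ embed in $L^\infty(\Om)$. Choose $\varepsilon$ so small that the hypothesis implies $\|(\ou_0-\op,\ov_0)\|_\infty\le\varepsilon_0$. By Theorem \ref{exist}, the trajectory exists and $\|(\ou-\op,\ov)\|_{L^\infty(Q)}\le1$. Choose $\delta$ so small that the hypothesis implies $\|(u_0-\ou_0,\bv_0-\ov_0)\|_\infty\le\delta_1$, and apply Theorem \ref{gen} with $R=1$. \epf

\begin{remark}\label{strong}
Suppose that $U_0=(u_0-\op,\bv_0)\in W^{2-\frac2r,r}(\Om)$ vanishes on $\Gamma$, with $r>n+2$. Then the solution $U=(u-\op,\bv)$ constructed above belongs to $V^r$. Indeed, $|U_t-\Delta U|\le C|\nabla U|+|\bh|$, so (H2) applies successively with $p=2$, $3$, $\min\{6,r\}$ and $r$. The same holds for the trajectory if its initial value satisfies these conditions.
\end{remark}

\end{document}
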